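# Nearly Linear-Time Local Solvers for Directed Graph Diffusion Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Local solvers approximate a graph diffusion vector, such as Personalized PageRank (PPR) or Katz centrality, while reading only a small part of the graph. Bai, Zhou, Yang and Xiao bounded their cost by $O(1/(\alpha\epsilon))$, where $\epsilon$ is the residual tolerance and $\alpha$ is the fraction of mass lost in one propagation step. We reach the same stop condition in expected time $\epsilon^{-1}\log^{O(1)}(2/(\alpha\epsilon))$, which is optimal up to the logarithmic factor. The result holds for every nonnegative propagation matrix with column sums at most $1-\alpha$, so the graph may be directed and weighted. The best published bound without a polynomial factor in $1/\alpha$ is $\epsilon^{-1-o(1)}$, and it applies to PPR on undirected, unweighted graphs. Our solver stores the regions it has explored and indexes them by a random covering lemma. A potential defined on random-walk trajectories bounds the total cost of the occasions on which the stored regions do not suffice.

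## 1 Introduction

PPR and Katz centrality are graph diffusion equations (GDEs) of the form

$$f=\sum_{k\ge0}M^ks,\qquad\text{equivalently}\qquad Qf=s,\quad Q=I-M,$$

with a nonnegative propagation matrix $M$ and a sparse source $s\ge0$, $\|s\|_1=1$. A local solver looks for a sparse $x\ge0$ that satisfies the stop condition

$$0\le s-Qx\le\epsilon d, \tag{1}$$

where $d$ is the degree vector. Bai, Zhou, Yang and Xiao [4] study matrices whose column sums are at most $1-\alpha$. In their notation, $M=\beta P$ and $\alpha=1-\beta P_{\max}$. They show that LocalSOR (with $\omega=1$) and LocalGD reach (1) within $1/(\alpha\epsilon)$ operations for PPR and Katz (Theorem 3.3 and Corollaries 3.4 and 3.6 there). They leave acceleration open.

For PPR on undirected graphs, the bound has since been improved to $\widetilde O(1/(\sqrt\alpha\,\epsilon))$ [7, 18] and then to $\epsilon^{-1-o(1)}$ [13]. Cui, Wei and Yang [7] ask whether nearly linear time in $1/\epsilon$ is possible. We show that it is, and that symmetry is not needed.

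**Our contributions are as follows.**

- For every $M\ge0$ with column sums at most $1-\alpha$, we reach (1) in expected time $\epsilon^{-1}\log^{O(1)}(2/(\alpha\epsilon))$ from a single source node (Theorem 3.8). This covers PPR on weighted directed graphs, and Katz centrality throughout the range analyzed in [4].
- For PPR on undirected, unweighted graphs, the time is $\epsilon^{-1}\log^{O(1)}(2/\epsilon)$ for every $\alpha$ (Corollary 4.1). This answers the question of [7].
- We preprocess any explicit region in nearly linear time so that later local problems inside it can be solved in nearly linear time, even when they are chosen adaptively (Lemma 3.6).

A recursive solver typically loses a logarithmic factor at each level, because recursive calls explore the same nodes again. In our solver, recursion takes place only when the stored regions are insufficient. We bound these events at each level directly, so the losses of different levels add.

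*Related work and all proofs are in the appendix.*

## 2 GDEs, Local Access, and Existing Solvers

**Notations.** The node set $\mathcal V$ is finite. The matrix $M\ge0$ has column sums at most $1-\alpha$, and $\alpha,\epsilon\in(0,1)$ are given. Each node has an integer $d_u\ge1$ that bounds the number of nonzeros in column $u$. We can read $d_u$ in constant time and column $u$ in time $O(d_u)$. We count real arithmetic operations and keep sparse vectors in hash tables.

Let $\operatorname{vol}(S)=\sum_{u\in S}d_u$. Inequalities, minima, quotients and positive parts of vectors are entrywise. We write $\|\cdot\|$ for the $\ell_1$ norm, $\operatorname{nnz}$ for the number of nonzeros, $e_v$ for a basis vector, and $\mu|_S$ for $\mu$ with its entries outside $S$ set to zero. The matrix $G_S\ge0$ is the inverse of the principal submatrix $Q_{SS}$, padded with zeros. Its column sums are at most $1/\alpha$.

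Put

$$\Lambda=\lceil c_0\log_2(2/(\alpha\epsilon))\rceil,$$

where $c_0$ is a large absolute constant. From now on $\widetilde O$ hides a fixed power of $\Lambda$. No hidden constant depends on $c_0$. We may therefore assume that $\Lambda$ is large and that each of the finitely many bounds of the form $\widetilde O(1/(\alpha\epsilon))$ used below is at most $2^{\Lambda-2}$.

**Personalized PageRank.** Here $M=(1-\alpha)P$ for a column-stochastic transition matrix $P$, and $f_{\rm PPR}=\alpha Q^{-1}e_v$. Table 1 lists bounds for (1).

| Reference | Graphs | Time |
|---|---|---|
| Push, LocalSOR, LocalGD [2, 4] | undirected (the argument extends to directed) | $O(1/(\alpha\epsilon))$ |
| Wei and Yang [17] | undirected | $\widetilde O(\epsilon^{-2})$ |
| Cui, Wei and Yang [7]; Zhou [18] | undirected | $\widetilde O(1/(\sqrt\alpha\,\epsilon))$ |
| Li, Xu, Yang and Zhou [13] | undirected | $\epsilon^{-1-o(1)}$, with idealized exact solves |
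| **This paper** | **directed, weighted** | $\widetilde O(1/\epsilon)$ |

*Table 1: Local solvers for PPR.*

**Katz centrality.** Here $M=\beta W$ for the adjacency matrix $W$, and $f_{\rm Katz}=(Q^{-1}-I)e_v$. If $\beta d_{\max}<1$, we take $\alpha=1-\beta d_{\max}$.

**Linear systems on explicit regions.** We use one external algorithm.

**Fact 2.1** ([1, Theorem 2], instantiated with the solver of [6]). *Let $C$ be a square matrix with $z$ nonzeros, nonpositive off-diagonal entries, diagonal entries at most $\Delta$, and column sums at least $\alpha$. Given $b$ and $\xi\in(0,1)$, one can compute $y$ with $\|Cy-b\|_2\le\xi\|b\|_2$ in expected time $z\log^{O(1)}(2z\Delta/(\alpha\xi))$.*

Such a matrix is a nonsingular M-matrix whose inverse has $\ell_1$ and $\ell_\infty$ operator norms at most $z/\alpha$, as [1] requires. The residual can be checked, so an unsuccessful run is repeated.

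## 3 Faster Solvers via Stored Diffusion Regions

### 3.1 Safe transports

For $\mu\ge0$, a capacity $\theta>0$ and $A\subseteq\mathcal V$, let $x^A_\theta(\mu)$ be the least $x\ge0$ supported in $A$ such that $\mu-Qx\le\theta d$ on $A$. Let $Z^A_\theta(\mu)$ be its support. We omit the superscript when $A=\mathcal V$. This vector is the odometer of a divisible sandpile [12].

**Definition 3.1** (Transports and solutions). A vector $y\ge0$ is a *transport* from $\mu$ if its residual $r=\mu-Qy$ is nonnegative. It is *$\lambda$-safe* if $y\le x_\lambda(\mu)$. Its *overflow* at capacity $\theta$ is $\|(r-\theta d)_+\|$. A *$\theta$-solution* is a $\theta/4$-safe transport with no overflow at capacity $\theta$.

**Lemma 3.2** (Standard properties).

1. *The vector $x^A_\theta(\mu)$ exists and is a transport. Its residual equals $\theta d$ on its support, which has volume at most $\|\mu\|/\theta$. It is nondecreasing in $\mu$ and $A$, nonincreasing in $\theta$, and satisfies $x^A_{c\theta}(c\mu)=c\,x^A_\theta(\mu)$ for $c>0$. It equals $x_\theta(\mu)$ if $A\supseteq Z_\theta(\mu)$.*
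2. *For every $B$, we have $x_\theta(\mu)\ge G_B(\mu-\theta d)$, with equality for $B=Z_\theta(\mu)$.*
3. *If $y$ is a $\lambda$-safe transport from $\mu$ and $0\le p\le\mu-Qy$, then $y+x_\lambda(p)\le x_\lambda(\mu)$. Thus $Z_\lambda(p)\subseteq Z_\lambda(\mu)$, and adding to $y$ a $\lambda$-safe transport from $p$ gives a $\lambda$-safe transport from $\mu$.*

In particular, the support of a $\theta$-solution lies between $Z_\theta(\mu)$ and $Z_{\theta/4}(\mu)$.

### 3.2 Solving on a known region and lowering the capacity

The first tool reduces the problem to finding a superset of the support.

**Lemma 3.3** (Trimming). *Let $\operatorname{vol}(B)$ and $\|\mu\|/\theta$ be at most $4^\Lambda$. In expected time $\widetilde O(1+\operatorname{vol}(B)+\operatorname{nnz}\mu)$, a procedure $\operatorname{Trim}(B,\mu,\theta)$ returns a transport $y\le x^B_{\theta/4}(\mu)$ whose residual is at most $\theta d$ on $B$. If $B\supseteq Z_{\theta/4}(\mu)$, then $y$ is a $\theta$-solution.*

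The second tool turns a partial solver at one capacity into a complete solver at a smaller capacity. A *$\theta'$-oracle* takes $p\ge0$ and returns a $\theta'/4$-safe transport from $p$ whose overflow at capacity $\theta'$ is at most $\|p\|/2$.

**Lemma 3.4** (Boosting). *Let $\theta\le\theta'$ and $\|\mu\|/\theta\le2^{\Lambda+6}$. Given a $\theta'$-oracle, a procedure $\operatorname{Boost}(\mu,\theta)$ returns a $\theta$-solution for $\mu$. It makes $O(\Lambda^4\theta'/\theta)$ oracle calls and takes further expected time*

$$\widetilde O\big((\theta'/\theta)(1+\operatorname{nnz}\mu+\|\mu\|/\theta)\big).$$

*Each oracle input has at most $\Lambda^2\|\mu\|/\theta$ nonzeros. It is dominated by the residual of a $\theta/(4\Lambda^2)$-safe transport from $\mu$.*

Applying Lemma 3.4 recursively would lose a power of $\Lambda$ at every level. The next two subsections remove this loss.

### 3.3 Indexing a region by random covering

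Let $m$ be an integer power of two, and let $E_w$ be independent exponential variables of mean one. Write $\lceil t\rceil_2$ for the least integer power of two that is at least $t$, with $\lceil0\rceil_2=0$. Give node $w$ the *budget*

$$b_w=\min\{8m,\ \lceil\Lambda^2\mu_w/E_w\rceil_2\}, \tag{2}$$

and replace every budget that is at most $1$ by $0$.

**Lemma 3.5** (Random covering). *Let $m\le2^{\Lambda+3}$. Then $\mathbb E\,b_w\le4\Lambda^3\mu_w$. If also $\|\mu\|\le m$, then with probability at least $1-4^{-\Lambda}$,*

$$Z_{1/4}(\mu)\subseteq\bigcup_wZ_1(b_we_w)\qquad\text{and}\qquad\sum_wb_w\le24\Lambda^3m. \tag{3}$$

So the support for a general source is covered by supports for single nodes. If $\mu\le2d$, few nodes have large budgets, and their supports can be computed in advance.

**Lemma 3.6** (Index of a region). *Let $\operatorname{vol}(A)\le2^\Lambda$. An index of $A$ can be built in expected time $\widetilde O(\operatorname{vol}(A))$. On a query $(\nu,\theta)$ with $\|\nu\|/\theta\le2^\Lambda$, it returns a set $B$ with*

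$$Z^A_\theta(\nu)\subseteq B\subseteq Z^A_{\theta/4}(\nu)$$

*in expected time $\widetilde O(1+\operatorname{nnz}\nu+\|\nu\|/\theta)$. These guarantees hold until a failure occurs. Over the construction and $q$ adaptively chosen queries, the probability of a failure is $\widetilde O(\operatorname{vol}(A)+q)\,4^{-\Lambda}$.*

### 3.4 The local solver

The solver keeps one global family $\mathcal F$ of indexed regions, initially empty. The *class* of a region $A$ is $\lfloor\log_2\operatorname{vol}(A)\rfloor$. To *store* $A$, we do the following as long as some $A'\in\mathcal F$ has the same class as $A$: remove $A'$ and replace $A$ by $A\cup A'$. We then add $A$ to $\mathcal F$ and build its index.

> **Spread$(\mu,i)$**, for $\|\mu\|\le1$.
>
> Set $y=0$ and $\nu=\mu$. For $j=1,\dots,i$, put $\theta=2^{-j}$ and do the following.
>
> 1. Query every index with $(\nu,\theta/\Lambda^2)$. Let $B$ be the union of the answers, and set $z=\operatorname{Trim}(B,\nu,\theta)$.
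> 2. If $\|(\nu-Qz-\theta d)_+\|>\|\nu\|/(2\Lambda)$, declare a *miss* of level $j$ and *weight* $\|\nu\|/\theta$. Run $\operatorname{Boost}(\nu,\theta/\Lambda^5)$ with the oracle $\operatorname{Spread}(\cdot,j-1)$, and let $A$ be the support of its output. Set $z=\operatorname{Trim}(A,\nu,\theta)$ and store $A$.
> 3. Set $y\leftarrow y+z$ and $\nu\leftarrow\min\{\nu-Qz,\theta d\}$.
>
> Return $y$.
>
> **Main call.** Run $\operatorname{Boost}(s,\epsilon)$ with the oracle $\operatorname{Spread}(\cdot,L)$, where $L=\lfloor\log_2(1/\epsilon)\rfloor$.

**Theorem 3.7** (Properties of Spread). *Let $U=Z_{\epsilon/\Lambda^8}(s)$. Until an index fails, the following hold.*

1. **Correctness.** *$\operatorname{Spread}(\cdot,i)$ is a $2^{-i}$-oracle for $0\le i\le L$.*
2. **Locality.** *Every stored region lies in $U$, and $|\mathcal F|\le\Lambda-1$.*
3. **Few misses.** *The completed misses have total weight at most $8\Lambda^{11}/\epsilon$.*

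Part 3 counts the misses in the entire recursion tree. It yields the main result.

**Theorem 3.8** (Nearly linear runtime bound). *Let $M\ge0$ have column sums at most $1-\alpha$, and let $s\ge0$ with $\|s\|=1$. There is a randomized algorithm that always returns $x\ge0$ with*

$$0\le s-(I-M)x\le\epsilon d,\qquad\operatorname{vol}(\operatorname{supp}x)\le4/\epsilon,$$

*and whose expected running time is*

$$\Big(\operatorname{nnz}s+\frac1\epsilon\Big)\log^{O(1)}\frac2{\alpha\epsilon}.$$

## 4 Applications to PPR and Katz Centrality

**Corollary 4.1** (Runtime bound for PPR). *On a weighted directed graph in which each node $u$ has $d_u\ge1$ out-edges, one can compute in expected time $\epsilon^{-1}\log^{O(1)}(2/(\alpha\epsilon))$ a vector $\hat f\ge0$ of support volume $O(1/\epsilon)$ with*

$$0\le\alpha e_v-(I-(1-\alpha)P)\hat f\le\alpha\epsilon d.$$

*If $Pd=d$, as on unweighted undirected or Eulerian graphs, then $0\le f_{\rm PPR}-\hat f\le\epsilon d$. On unweighted undirected graphs, the expected time can be made $\epsilon^{-1}\log^{O(1)}(2/\epsilon)$ for every $\alpha$.*

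**Corollary 4.2** (Runtime bound for Katz). *Let $0<\beta<1/d_{\max}$ on a directed or undirected graph. In expected time $\epsilon^{-1}\log^{O(1)}\big(2/((1-\beta d_{\max})\epsilon)\big)$, one can compute $x\ge0$ with $0\le e_v-(I-\beta W)x\le\epsilon d$. The estimate $\hat f=x-e_v$ satisfies $0\le f_{\rm Katz}-\hat f\le\epsilon(I-\beta W)^{-1}d$.*

**Remark 4.3** (Optimality). The usual star example gives a matching lower bound up to logarithmic factors. Take PPR with $\alpha\le1/2$ and $\epsilon\le1/4$, from the center $v$ of a star with $k=\lfloor1/(4\epsilon)\rfloor$ leaves. Any $x\ge0$ satisfying (1) has $x_v\ge3/4$. Hence $x_u\ge3/(8k)-\epsilon>0$ at every leaf, and the output has size $\Omega(1/\epsilon)$.

## 5 Limitations and Conclusion

The power of the logarithm is large, and we have not optimized or implemented the algorithm. It is randomized, relies on a directed Laplacian solver, and has no guarantee on parallel depth. Our analysis does not decide whether LocalSOR or LocalCH themselves accelerate. It uses the column-sum hypothesis, so it does not cover Katz centrality with $\beta\ge1/d_{\max}$.

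Under that hypothesis, the worst-case cost of reaching the local stop condition is $\widetilde\Theta(1/\epsilon)$, with or without symmetry. A simple practical method with this guarantee remains to be found.

## References

[1] A. Ahmadinejad, A. Jambulapati, A. Saberi, A. Sidford. Perron–Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications. SODA 2019. arXiv:1810.02348.

[2] R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. FOCS 2006.

[3] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS 2011.

[4] J. Bai, B. Zhou, D. Yang, Y. Xiao. Faster local solvers for graph diffusion equations. NeurIPS 2024. arXiv:2410.21634.

[5] J. Bentley, J. Saxe. Decomposable searching problems I: static-to-dynamic transformation. J. Algorithms, 1980.

[6] M. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. Rao, A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. FOCS 2018.

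[7] G. Cui, Z. Wei, M. Yang. Revisiting local push: faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.

[8] A. Fey, L. Levine, Y. Peres. Growth rates and explosions in sandpiles. J. Stat. Phys., 2010.

[9] K. Fountoulakis, F. Roosta-Khorasani, J. Shun, X. Cheng, M. Mahoney. Variational perspective on local graph clustering. Math. Programming, 2019.

[10] K. Fountoulakis, S. Yang. Open problem: running time complexity of accelerated $\ell_1$-regularized PageRank. COLT 2022.

[11] G. Jeh, J. Widom. Scaling personalized web search. WWW 2003.

[12] L. Levine, Y. Peres. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. Potential Analysis, 2009.

[13] R.-H. Li, Q. Xu, Y. Yang, J. Zhou. Nearly optimal Personalized PageRank computation. arXiv:2610.06959, 2026.

[14] L. Lovász, P. Winkler. Efficient stopping rules for Markov chains. STOC 1995.

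[15] D. Martínez-Rubio, E. Wirth, S. Pokutta. Accelerated and sparse algorithms for approximate personalized PageRank and beyond. COLT 2023.

[16] S. Quinn, I. Verbitsky. A sublinear version of Schur's lemma and elliptic PDE. arXiv:1702.02682, 2017.

[17] Z. Wei, M. Yang. A simple active-set method for PageRank-based local graph clustering. arXiv:2608.16339, 2026.

[18] B. Zhou. Accelerated local algorithms for personalized and regularized PageRank. arXiv:2609.14918, 2026.

## A Related Work

**Local methods for GDEs.** The push method is due to Andersen, Chung and Lang [2]. Its variational form [9] led to the acceleration question of [10], which was answered in [7, 18]. Solving linear systems on a growing active set appears in [15, 17].

The closest work is that of Li, Xu, Yang and Zhou [13]. They reduce the residual density by smaller recursive solves, and charge each large solve to nodes whose value doubles. Lemma 3.4 follows the same plan, with a proof that does not need symmetry. The additional ingredients here are the covering lemma, the index, and the trajectory potential behind Theorem 3.7.

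**Sandpiles and potential theory.** Lemma 3.2 collects forms of the abelian property and the least action principle [8, 12]. Reading a transport as a randomized stopping rule follows Lovász and Winkler [14]. Inequality (6) is a weak-type bound for a ratio of potentials, of a classical kind; see [16]. Last-exit decompositions are standard for Markov chains.

**Algorithmic tools.** Trim is an iteration in the style of iteratively reweighted least squares. The random scaling in (2) is the device of precision sampling [3]. Precomputing diffusions from selected nodes goes back to Jeh and Widom [11]. Merging regions by size is the logarithmic method of Bentley and Saxe [5].

## B Missing Proofs

### B.1 Preliminaries

The off-diagonal entries of $Q$ are nonpositive. So every vector $w$ satisfies

$$(Qw_+)_u\le(Qw)_u\ \text{ if }w_u\ge0,\qquad(Qw_+)_u\le0\ \text{ if }w_u\le0. \tag{4}$$

Also, $\mathbf 1^\top Qy\ge\alpha\|y\|$ for $y\ge0$. In particular, the residual of a transport from $\mu$ has mass at most $\|\mu\|$.

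**Proof of Lemma 3.2.** (1) Iterate the monotone map $x\mapsto(\mu+Mx-\theta d)_+|_A$ from $0$. By induction, the iterates lie below every $w\ge0$ that is supported in $A$ and has $\mu-Qw\le\theta d$ on $A$. One such vector is $G_A\mu$. The iterates therefore increase to a fixed point $x$.

The residual of $x$ is $\min\{\mu+Mx,\theta d\}$ on $A$ and $\mu+Mx$ elsewhere. Thus $x$ is the required least vector, it is a transport, and its residual equals $\theta d$ on its support. The residual has mass at most $\|\mu\|$, which gives the volume bound. The remaining claims hold for every iterate.

(2) Let $x=x_\theta(\mu)$. On $B$ we have $Q(x|_B)\ge Qx\ge\mu-\theta d$. Apply $G_B$. Both inequalities are equalities when $B=Z_\theta(\mu)$.

(3) The vector $w=x_\lambda(\mu)-y$ is nonnegative, and $p-Qw\le\mu-Qx_\lambda(\mu)\le\lambda d$. Hence $x_\lambda(p)\le w$. If $z$ is a transport from $p$, then $\mu-Q(y+z)\ge p-Qz\ge0$. ∎

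### B.2 Missing proofs of Trim and Boost

**Proof of Lemma 3.3.** Return $0$ if $B$ is empty. Otherwise scale so that $\theta=1$, and restrict $Q$ and all vectors to $B$. Set

$$\zeta=\frac{\alpha}{16|B|},\qquad N=\Big\lceil\log_2\frac{\|\mu\|+1}{\alpha\zeta}\Big\rceil=O(\Lambda).$$

Let $C_0=Q$. For $t=0,\dots,N$, compute $y_t$ such that $\mu_t:=C_ty_t$ satisfies

$$\mu+2^{-t}\zeta\mathbf 1\le\mu_t\le\mu+2^{1-t}\zeta\mathbf 1,$$

and put $C_{t+1}=Q+\tfrac34\operatorname{diag}(d/y_t)$. Each $C_t$ has a nonnegative inverse, so $y_t>0$. Also compute $g$ with $2\zeta\mathbf 1\le Qg\le3\zeta\mathbf 1$. Then $g\ge2\zeta\mathbf 1$ and $\|g\|\le3/16$. The output is $y=(y_N-g)_+$.

*The iterates decrease.* We have $C_1\ge C_0$. If $C_{t+1}\ge C_t$, then $C_{t+1}y_t\ge\mu_t\ge\mu_{t+1}$. Hence $y_{t+1}\le y_t$, and so $C_{t+2}\ge C_{t+1}$. It follows that

$$\mu-Qy_N\le\tfrac34d\,y_N/y_{N-1}\le\tfrac34d.$$

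*The residual.* Since $0\le y_N-y\le g$, we get $\mu-Qy\le\frac34d+g\le d$. Since $Q(y_N-g)\le\mu$, (4) gives $\mu-Qy\ge0$.

*The upper bound on $y$.* Put $x=x^B_{1/4}(\mu)$ and $w_t=x+2^{-t}y_0$. Clearly $y_0\le w_0$. Suppose that $y_t\le w_t$. Using $Qy_0\ge0$ and $w_{t+1}\ge w_t/2$, we obtain

$$C_{t+1}w_{t+1}\ge Qx+\tfrac38d\ge\mu+\tfrac18d\ge\mu_{t+1}.$$

Thus $y_{t+1}\le w_{t+1}$. Finally, $\|y_0\|\le(\|\mu\|+1)/\alpha$ gives $2^{-N}y_0\le g$, so $y\le x$.

*Time.* The diagonal entries of $C_t$ give $y_0\ge\zeta\mathbf 1$ and $(1+d/y_{t-1})\,y_t\ge2^{-t}\zeta\mathbf 1$. Hence all entries of all $C_t$ have magnitude at most $2^{O(\Lambda^2)}$. To obtain $y_t$ or $g$, apply Fact 2.1 to the midpoint of the prescribed box, with $\xi=2^{-O(\Lambda)}$. Each solve takes expected time $\widetilde O(\operatorname{vol}(B))$.

Outside $B$, the residual is $\mu+My\ge0$. If $B\supseteq Z_{1/4}(\mu)$, it is at most $\mu+Mx_{1/4}(\mu)\le d/4$ there. This proves the last claim. ∎

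**Proof of Lemma 3.4.** Put $\theta_0=\theta/\Lambda^2$. We keep a transport $\bar y$, initially $0$, and an active part $a$ of its residual, initially $\mu$. While $\|a\|>\theta_0$, we run a phase. A phase starts with $S=\emptyset$ and repeats the following round.

1. Set $y=\operatorname{Trim}(S,a,\theta_0)$. Let $p$ be the restriction of $a-Qy$ to the nodes where it exceeds $\theta_0d$. Thus $p$ vanishes on $S$.
2. Let $z$ be the oracle's answer for $p$. Let $a'$ be the restriction of $p-Qz$ to the nodes where it exceeds $\theta_0d$.
3. If $\|a'\|\le\frac34\|a\|$, set $\bar y\leftarrow\bar y+y+z$ and $a\leftarrow a'$, and end the phase. Otherwise replace $S$ by $S'=S\cup\operatorname{supp}z\cup\operatorname{supp}a'$.

By Lemma 3.2(3), $y+z$ is $\theta_0/4$-safe from $a$. Likewise, $\bar y$ and $\bar y+y$ are $\theta_0/4$-safe from $\mu$. Every nonzero entry of $p$ exceeds $\theta_0$, so both claims about oracle inputs follow. Moreover,

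$$\operatorname{supp}a'\subseteq Z_{\theta_0/4}(a')\subseteq Z_{\theta_0/4}(a).$$

Hence $S\subseteq Z_{\theta_0/4}(a)$ and $\operatorname{vol}(S)\le4\|a\|/\theta_0$ throughout the phase.

*Number of rounds.* Consider a round that does not end the phase, and put $\nu=\min\{a',\theta'd\}$. The oracle guarantee gives $\|a'-\nu\|\le\|a\|/2$, so $\|\nu\|>\|a\|/4$.

Let $g=G_Sa$ and $g'=G_{S'}a$. We have $y\le g$, because $y$ is a transport supported in $S$. Outside $S$, it follows that $p\le a+My\le a-Qg$. On $S$, we have $p=0=a-Qg$. Since $\nu\le p-Qz$, we obtain $Q(g+z+G_{S'}\nu)\le a$ on $S'$. Therefore

$$g'\ge g+G_{S'}\nu. \tag{5}$$

Let $w=g'/8-G_{S'}\nu$ and $Y=\{u\in S':w_u\ge0\}$. By (4),

$$0\le\mathbf 1^\top Qw_+\le\sum_{u\in Y}(a_u/8-\nu_u),\qquad\text{so}\qquad\|\nu|_Y\|\le\|a\|/8. \tag{6}$$

Since $\nu\le\theta'd$, the set $\operatorname{supp}\nu\setminus Y$ has volume at least $\|a\|/(8\theta')$. At each of its nodes, $g'_u\ge\nu_u>\theta_0$, and (5) gives $g_u\le\frac78g'_u$. Hence the potential

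$$\sum_ud_u\ln\big(1+(G_Sa)_u/\theta_0\big)$$

increases by at least $\ln(16/15)\,\|a\|/(8\theta')$. It never exceeds

$$\frac{4\|a\|}{\theta_0}\ln\Big(1+\frac{\|a\|}{\alpha\theta_0}\Big)=O(\Lambda\|a\|/\theta_0).$$

So a phase has $O(\Lambda^3\theta'/\theta)$ rounds.

*Output.* There are $O(\Lambda)$ phases, and each adds at most $2\theta_0d$ to the inactive residual. At the end,

$$\mu-Q\bar y\le O(\Lambda)\theta_0d\le\theta d/4.$$

Thus $\operatorname{supp}\bar y$ contains $Z_{\theta/4}(\mu)$. Its volume is at most $4\|\mu\|/\theta_0$. Return $\operatorname{Trim}(\operatorname{supp}\bar y,\mu,\theta)$. Lemma 3.3 gives correctness and the time bound. ∎

### B.3 Missing proofs of the index

**Proof of Lemma 3.5.** For $j\ge1$, the event $b_w\ge2^j$ implies $E_w<2^{1-j}\Lambda^2\mu_w$. So its probability is at most $2^{1-j}\Lambda^2\mu_w$. There are at most $2\Lambda$ possible exponents, which gives $\mathbb E\,b_w\le4\Lambda^3\mu_w$.

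Now let $\|\mu\|\le m$. The variables $b_w/(8m)$ are independent and lie in $[0,1]$. Their sum has mean at most $\Lambda^3/2$. By the Chernoff bound, it exceeds $3\Lambda^3$ with probability at most $2^{-3\Lambda^3}$.

Let $Z=Z_{1/4}(\mu)$, fix $u\in Z$, and define

$$\pi_w=\frac{(G_Ze_w)_u}{(G_Zd)_u}.$$

Lemma 3.2(2) has two consequences: $\sum_w\pi_w\mu_w>1/4$, and $u\in Z_1(be_w)$ whenever $b\pi_w>1$.

The nodes with $\pi_w\le1/(8m)$ contribute at most $1/8$ to this sum, so the other nodes contribute more than $1/8$. Suppose one of those other nodes has $E_w<\Lambda^2\pi_w\mu_w$. Then its value in (2) satisfies $b_w\pi_w>1$, and $u$ is covered. This budget is not replaced by zero, because $Z_1(be_w)$ is empty for $b\le1$.

Thus $u$ is uncovered with probability at most $e^{-\Lambda^2/8}$. A union bound over the at most $4m$ nodes of $Z$ finishes the proof. ∎

**Proof of Lemma 3.6.** The submatrix $M_{AA}$ satisfies our standing assumptions. We work in that system, so all transports and sets $Z$ in this proof refer to it. We define two procedures and a sequence of tables.

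*Query$(\mu)$, for $\|\mu\|\le2^\Lambda$, returns a $1$-solution for $\mu$.* Return $0$ if $\mu=0$. Otherwise draw budgets by (2), with $m=\lceil\|\mu\|\rceil_2$ and fresh variables $E_w$. For each nonzero budget $b_w=2^i$, call $\operatorname{Point}_i(w)$. Apply Trim to $\mu$, at capacity $1$, on the union of the returned supports.

*Table $i$, for $i=1,\dots,\Lambda+3$ in this order.* Draw exponential variables $E^{(i)}_w$ for $w\in A$. Let $\bar b_w$ be the budgets that (2) assigns to the vector $2d$, with these variables and $m=2^i$. Redraw until

$$\sum_w\bar b_w\le16\Lambda^3\operatorname{vol}(A).$$

Each draw is accepted with probability at least $1/2$.

For every $w$ and every power of two $b$ with $2\le b\le\bar b_w$, store the support of $\operatorname{Boost}(be_w,1)$. Use the $128$-oracle $p\mapsto128\operatorname{Query}(p/128)$. Its inputs satisfy $\|p\|/128\le2^{i-4}$, so it calls $\operatorname{Point}_j$ only for $j\le i-1$.

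*Point$_i(v)$ returns a $1$-solution for $2^ie_v$.* For $i=0$, return $0$. Otherwise put

$$y=2\operatorname{Point}_{i-1}(v),\qquad\nu=2^ie_v-Qy.$$

Then $y$ is $1/2$-safe, $0\le\nu\le2d$, and $\|\nu\|\le2^i$. Compute the budgets of $\nu$ with $m=2^i$ and the stored variables $E^{(i)}$. They satisfy $b_w\le\bar b_w$, so the corresponding supports are in table $i$. Apply Trim to $\nu$, at capacity $1$, on their union, and add the result to $y$. Each value $\operatorname{Point}_i(v)$ is computed when first requested and then saved.

*Correctness and time.* A failure is an application of the budgets, in Query or Point, for which (3) is false. Before any failure, correctness follows by induction on the level from Lemmas 3.2(3), 3.3 and 3.4.

$\operatorname{Point}_i$ makes one call to $\operatorname{Point}_{i-1}$. It also reads table entries of total volume $\widetilde O(2^i)$ and calls Trim once. It therefore takes expected time $\widetilde O(2^i)$. Consequently, Query takes expected time $\widetilde O(1+\operatorname{nnz}\mu+\|\mu\|)$, and a table entry $(w,b)$ takes $\widetilde O(b)$. All tables together take $\widetilde O(\operatorname{vol}(A))$ expected time and make $\widetilde O(\operatorname{vol}(A))$ calls to Query.

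An external query $(\nu,\theta)$ is answered by the support of $\operatorname{Query}(\nu|_A/\theta)$.

*Failure probability.* Query uses fresh variables. So each call violates (3) with conditional probability at most $4^{-\Lambda}$.

For Point, regard the solver coins of each pair $(i,v)$ as drawn in advance on a separate tape. This defines the procedure for all pairs, whether or not they are requested. The value $\operatorname{Point}_{i-1}(v)$ depends only on the randomness of tables $1,\dots,i-1$ and on the tapes of levels below $i$. The same is true of the event that nothing fails at those levels. Both are therefore independent of $E^{(i)}$.

The acceptance test at most doubles the probability of any event. So, given no failure at lower levels, a fixed pair $(i,v)$ violates (3) with probability at most $2\cdot4^{-\Lambda}$. A union bound over all $(\Lambda+3)|A|$ pairs covers every adaptive sequence of requests. ∎

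### B.4 Missing proofs of Spread

**Proof of Theorem 3.7, parts 1 and 2.** We use induction on $i$. In Spread, $\nu\le d$ initially, and $\nu\le2^{-j}d$ after iteration $j$. In particular, $\nu\le2\theta d$ at the start of each iteration.

After a miss, $A\supseteq Z_{\theta/4}(\nu)$, so the recomputed $z$ has no overflow. Hence step 3 always removes at most $\|\mu\|/(2\Lambda)$ of residual mass from further processing. Since $i\le\Lambda$, the final overflow is at most $\|\mu\|/2$. Each $z$ is $2^{-i}/4$-safe from the current $\nu$. By Lemma 3.2(3), their sum is $2^{-i}/4$-safe from $\mu$. This proves part 1.

Every capacity passed to Boost by Spread or by the main call is at least $\epsilon/\Lambda^5$. By Lemmas 3.4 and 3.2(3), every vector $\nu$ in the recursion is dominated by the residual of an $\epsilon/\Lambda^8$-safe transport from $s$. Thus

$$\|\nu\|\le1,\qquad Z_{\epsilon/\Lambda^8}(\nu)\subseteq U.$$

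All stored regions therefore lie in $U$. They have distinct classes, and $\operatorname{vol}(U)\le\Lambda^8/\epsilon\le2^{\Lambda-2}$. This proves part 2. ∎

Part 3 needs a potential, which is used only in the analysis.

**The random walk.** Let $(X_t)$ move from $v$ to $u$ with probability $M_{uv}$. With the remaining probability it moves to an absorbing state $\dagger$. Write $\mathbb P_\nu=\sum_v\nu_v\mathbb P_v$, a measure of total mass $\|\nu\|$, and define $\mathbb E_\nu$ likewise. The number $(G_Ze_v)_u$ is the expected number of visits to $u$, starting from $v$, before the walk leaves $Z$.

A transport $y$ from $\nu$ with residual $r$ defines a stopping rule. At each visit to $u$, stop with probability $r_u/(r_u+y_u)$. Always stop if $y_u=0$ or $u=\dagger$.

Let $\Phi$ be the diagonal matrix of continuation probabilities. Under $\mathbb P_\nu$, the expected visit counts form the unique solution of $w=\nu+M\Phi w$. That solution is $w=r+y$. So the stopped point has measure $r$ on $\mathcal V$, and all earlier points lie in $\operatorname{supp}y$.

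**Ranks.** Put $R=2^\Lambda$ and define

$$\rho_v(u)=\min\big\{R,\ \inf\{b>0:u\in Z_1(be_v)\}\big\},\qquad\rho_v(\dagger)=R,$$

with $\inf\emptyset=\infty$. All ranks lie in $[1,R]$. For $b<R$, Lemma 3.2(1) gives $\operatorname{vol}\{u:\rho_v(u)\le b\}\le b$. Ordering the nodes by rank and comparing with the harmonic sum yields

$$\sum_{u:\,\rho_v(u)<R}\frac{d_u}{\rho_v(u)}\le1+\ln R\le\Lambda. \tag{7}$$

**The potential.** Let $T$ be the least $t\ge0$ such that $\{X_0,\dots,X_t\}$ is contained in no single region of $\mathcal F$. Define

$$\Psi(\mathcal F)=\sum_{v\in U}d_v\,\mathbb E_v\Big[\max_{0\le t\le T}\log_2\rho_v(X_t)\Big].$$

Then $0\le\Psi\le\Lambda^9/\epsilon$. When a region is stored, every old region remains inside some region of the new family. Hence $T$ never decreases on any trajectory, and $\Psi$ never decreases.

Fix a miss with source $\nu$ and capacity $\theta$. Set

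$$\theta_1=\theta/\Lambda^2,\qquad\theta_2=2\theta/\Lambda^5,\qquad Z=Z_{\theta_1}(\nu)\subseteq U.$$

Let $T$ refer to the family $\{A_1,\dots,A_k\}$ at the start of the miss. Call a trajectory *blocked* if $X_0,\dots,X_T\in Z$.

**Lemma B.1** (A miss has many blocked trajectories). *We have $\mathbb P_\nu(\text{blocked})>\|\nu\|/(2\Lambda)$.*

*Proof.* Let $B$ and $z$ be as in step 1 of Spread. Put

$$x=x^B_{\theta/4}(\nu),\qquad o=\nu-Qx-\theta d/4.$$

The transport $z$ has no overflow on $B$, and $z\le x$. So its overflow is at most $\|o_+\|$. It suffices to prove $\|o_+\|\le\mathbb P_\nu(\text{blocked})$.

Let $h_u$ be the probability that the first point outside $\operatorname{supp}x$ of a walk from $u$ lies in $\{o>0\}$. Set $h_\dagger=0$. On $\operatorname{supp}x$, we have $Q^\top h=0$ and $o=0$. Elsewhere, $h$ is the indicator of $\{o>0\}$, a set disjoint from $B$. Consequently,

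$$\|o_+\|=h^\top o=h^\top\nu-\tfrac\theta4h^\top d,\qquad h\le M^\top h\ \text{ on }B. \tag{8}$$

Put $A_0=\mathcal V$. For $0\le j\le k$, let $\tau_j$ be the stopping time of the transport $x^{A_j}_{\theta_1}(\nu)$. These rules act on the same walk and use independent coins. Call $\tau_j$ *successful* if $X_{\tau_j}\in A_j$. For each $j$, the successful stopping point has measure at most $\theta_1d$. Let $\tau$ be the minimum of $T$ and all successful $\tau_j$. This is a stopping time.

If $t<\tau$, then $X_0,\dots,X_t\in A_j$ for some $j\ge1$. For this $j$ we have $\tau_j>t$, since otherwise $\tau_j$ would be successful and $\tau\le t$. Hence $X_t\in Z^{A_j}_{\theta_1}(\nu)\subseteq B$. By (8), $h_{X_{t\wedge\tau}}$ is a bounded submartingale.

Suppose that $X_\tau\ne\dagger$ and that $\tau$ equals no successful $\tau_j$. Then $\tau=T<\tau_0$, so the trajectory is blocked. Optional stopping now gives

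$$h^\top\nu\le\mathbb E_\nu h_{X_\tau}\le(k+1)\theta_1h^\top d+\mathbb P_\nu(\text{blocked}).$$

Since $(k+1)\theta_1\le\theta/4$, the claim follows from (8). ∎

**Lemma B.2** (The new region doubles the rank). *Let $A$ be the support returned by Boost in the miss. There is a randomized stopping time $\sigma$ with $X_0,\dots,X_{\sigma-1}\in A$ and the following property. For every $v\in Z$, with $\mathbb P_v$-probability at least $1-1/(4\Lambda)$, every node $w$ visited before the walk first leaves $Z$ satisfies $\rho_v(w)\le\rho_v(X_\sigma)/2$.*

*Proof.* Under $\mathbb P_\nu$, the first point outside $Z$ has measure $\nu'=\nu-QG_Z\nu$ on $\mathcal V$. Define $\sigma$ by waiting for this point and then following the stopping rule of $x_{\theta_2}(\nu')$. Put $q(u)=\mathbb P_\nu(X_\sigma=u)$. Then

$$q(u)\le\theta_2d_u\quad(u\in\mathcal V),\qquad\sum_{u\in\mathcal V\cup\{\dagger\}}q(u)=\|\nu\|\le1.$$

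Lemma 3.2(2) gives

$$\theta_1G_Zd\le G_Z\nu. \tag{9}$$

Since $\theta_2\le\theta_1$, it follows that

$$G_Z\nu\le G_Z(2\nu-\theta_2d)\le x_{\theta_2}(2\nu).$$

So $G_Z\nu$ is a $\theta_2$-safe transport from $2\nu$, with residual $\nu+\nu'$. By Lemma 3.2(3),

$$Z_{\theta_2}(\nu')\subseteq Z_{\theta_2}(2\nu)=Z_{\theta/\Lambda^5}(\nu)\subseteq A.$$

Also $Z\subseteq A$. This proves that $X_0,\dots,X_{\sigma-1}\in A$.

Now fix $v\in Z$ and $u\in\mathcal V\cup\{\dagger\}$. Put $b=\rho_v(u)/2$ and $D=\{w\in Z:\rho_v(w)>b\}$. A node $w\in D$ does not belong to $Z_1(be_v)$. By Lemma 3.2(2) and (9),

$$b\,(G_Ze_v)_w\le(G_Zd)_w\le(G_Z\nu)_w/\theta_1. \tag{10}$$

Let $H_u$ be the event that $X_\sigma=u$ and that the walk visits $D$ before first leaving $Z$. For $w\in D$, let $\phi(w)$ be the probability, starting from $w$, that $X_\sigma=u$ and that the walk does not return to $D$ before first leaving $Z$.

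Decompose $H_u$ according to the last visit to $D$ before the first exit from $Z$. The rule $\sigma$ depends on the trajectory before that exit only through the exit point. So the Markov property and (10) give

$$\mathbb P_v(H_u)=\sum_{w\in D}(G_Ze_v)_w\phi(w)\le\frac1{b\theta_1}\sum_{w\in D}(G_Z\nu)_w\phi(w)=\frac{\mathbb P_\nu(H_u)}{b\theta_1}\le\frac{2q(u)}{\theta_1\rho_v(u)}.$$

Sum over $u$, using (7) for the points of rank below $R$. The probability that the conclusion fails is at most

$$\frac{2\theta_2\Lambda}{\theta_1}+\frac2{\theta_1R}\le\frac4{\Lambda^2}+\frac{2\Lambda^2}{\epsilon2^\Lambda}\le\frac1{4\Lambda}.\qquad∎$$

**Proof of Theorem 3.7, part 3.** At the end of the miss, a single stored region contains $A$. So the new value of $T$ is at least $\sigma$. On a blocked trajectory that satisfies the conclusion of Lemma B.2, the maximum in the definition of $\Psi$ increases by at least $1$. On no trajectory does it decrease.

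Blocked trajectories start in $Z\subseteq U$, and $\nu\le2\theta d$. By Lemmas B.1 and B.2, the increase of $\Psi$ during the miss is at least

$$\sum_{v\in Z}d_v\Big(\mathbb P_v(\text{blocked})-\frac1{4\Lambda}\Big)_+\ge\frac1{2\theta}\Big(\mathbb P_\nu(\text{blocked})-\frac{\|\nu\|}{4\Lambda}\Big)\ge\frac{\|\nu\|}{8\Lambda\theta}.$$

During a miss of level $j$, only misses of lower levels occur. So the misses of level $j$ occupy disjoint intervals of the execution. Since $\Psi$ is nondecreasing and at most $\Lambda^9/\epsilon$, their total weight is at most $8\Lambda^{10}/\epsilon$. There are at most $\Lambda$ levels. ∎

### B.5 Missing proofs of the runtime bounds

**Proof of Theorem 3.8.** Consider the execution up to the first index failure, if there is one. At most one miss per level is unfinished, and each miss has weight at most $1/\epsilon$. By Theorem 3.7, all misses that have begun have total weight $\widetilde O(1/\epsilon)$. Each has weight greater than $1$, because a source of mass at most $\theta$ cannot overflow.

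*Calls to Spread.* Consider a call $\operatorname{Spread}(p,i)$. Exclude nested calls to Spread and the storing of regions, but include the remaining work of its calls to Boost. Throughout the call,

$$\operatorname{nnz}\nu\le\operatorname{nnz}p+O(2^i\|p\|).$$

By Lemmas 3.3, 3.4 and 3.6, its expected cost is $\widetilde O(1+\operatorname{nnz}p+2^i\|p\|)$.

A miss of weight $\omega$ makes $O(\Lambda^9)$ direct calls to Spread. Each has $\operatorname{nnz}p\le\Lambda^7\omega$ and $2^i\|p\|\le\omega$. Together these calls cost $\widetilde O(\omega)$. The main call and its direct calls to Spread cost $\widetilde O(\operatorname{nnz}s+1/\epsilon)$. Summing over the misses gives the same bound for all calls.

*Storing regions.* A miss of weight $\omega$ contributes a region of volume at most $4\Lambda^5\omega$. Give a region of class $c$ a credit of $2^c(\Lambda-c)$. The union of two regions of class $c$ has class $c$ or $c+1$. So a merge releases at least $2^c$ credits and creates a region of volume less than $2^{c+2}$.

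Hence all regions ever created have total volume $\widetilde O(1/\epsilon)$. By Lemma 3.6, their indices take expected time $\widetilde O(1/\epsilon)$ to build.

*Failures.* Before the first failure, the total indexed volume and the number of index queries are both $\widetilde O(1/\epsilon)$. Summing the conditional failure probabilities from the proof of Lemma 3.6 gives $\widetilde O(1/\epsilon)\,4^{-\Lambda}\le1/4$. If no failure occurs, the main call returns an $\epsilon$-solution. This vector satisfies (1) and has support volume at most $4/\epsilon$.

Stop the execution after four times the expected-time bound above. By Markov's inequality, it produces a valid output with probability at least $1/2$. Nonnegativity, the volume bound and (1) can be checked within the same time bound. Restart with fresh randomness until the check succeeds. ∎

**Proof of Corollary 4.1.** Apply Theorem 3.8 with $M=(1-\alpha)P$ and $s=e_v$, and put $\hat f=\alpha x$. Then

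$$f_{\rm PPR}-\hat f=\alpha Q^{-1}(e_v-Qx).$$

If $Pd=d$, then $\alpha Q^{-1}d=d$, which gives the entrywise bound.

Now let the graph be undirected and unweighted, and put $\alpha_0=\epsilon^2/16$. Only the case $\alpha<\alpha_0$ needs an argument. Write $Q_a=I-(1-a)P$. Apply Theorem 3.8 with parameters $(\alpha_0,\epsilon/2)$ to obtain $x$. Its support has volume at most $8/\epsilon$ and lies in the component $K$ of $v$.

If the support is all of $K$, put $t=\min_{u\in K}x_u/d_u$. Otherwise put $t=0$. Scanning the edges of the support tells the two cases apart. In both cases, $x'=x-t\,d|_K$ is nonnegative, vanishes somewhere in $K$, and satisfies

$$(I-P)x'\le Q_{\alpha_0}x'\le e_v.$$

Put $\varphi=x'/d$, and sum this inequality over an upper level set of $\varphi$. The differences of $\varphi$ along the edges leaving that set are positive and sum to at most $1$. So $\varphi$ changes by at most $1$ along every edge. Every node of $K$ is within distance $8/\epsilon$ of a zero of $\varphi$. Hence $\varphi\le(8/\epsilon)\mathbf 1$ and $Px'\le(8/\epsilon)d$.

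Set $\hat x=x'+(t\alpha_0/\alpha)\,d|_K$. Since $Q_a(d|_K)=a\,d|_K$, we have

$$e_v-Q_\alpha\hat x=(e_v-Q_{\alpha_0}x)+(\alpha_0-\alpha)Px'.$$

Both terms lie between $0$ and $\epsilon d/2$. Return $\hat f=\alpha\hat x$. ∎

**Proof of Corollary 4.2.** Apply Theorem 3.8 with $M=\beta W$, $\alpha=1-\beta d_{\max}$ and $s=e_v$. The error bound follows from $f_{\rm Katz}-\hat f=Q^{-1}(e_v-Qx)$ and $Q^{-1}\ge0$. ∎
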